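# A Short Regret Analysis of Adaptive Sampling for Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret guarantees of Xu, Shim, Tewari and Zimmerman for information-directed sampling (IDS) when each point can be labeled only once. Their guarantee has three forms, for generalized linear, low-rank and graph models. None holds as printed: each has counterexamples on which every algorithm has linear regret. We give short, self-contained proofs of their generic bound, of their linear bound with its exact constant, and of corrected forms of all three theorems. The main simplification is that one derivative of the IDS objective gives the $T^{2/3}$ rate, so no exploration mixture has to be built or tuned.

## 1 Introduction

In many discovery tasks, an experimenter tests candidates one at a time and gains nothing from finding the same candidate twice. Xu et al. [1] formalize this as Adaptive Sampling for Discovery (ASD). Their main result is a Bayesian regret guarantee for IDS, stated generically (their Lemma 1) and made explicit in three models (their Theorems 1–3). They describe the linear analysis as inherited from bandits, and the low-rank and graph analyses, which have rate $T^{2/3}$, as new. We treat all three, after reviewing the closest arguments.

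**Information-directed sampling.** IDS and the entropy argument for its regret are due to Russo and Van Roy [2, 3]. The usual proof of a $T^{2/3}$ rate mixes a low-regret policy with an exploratory one and tunes the mixing weight [1, 6]. If IDS minimizes the squared ratio, as in the graph theorem of [1], one also needs a comparison with the cubic ratio. That step is omitted in [1] and is supplied by Lattimore and György [5, Lemma 21].

The shortest proof of such a rate that we know is by Kirschner, Lattimore and Krause [4]. It shows that IDS is almost greedy, compares IDS with a tuned mixture, and then tunes a threshold on the instant regret.

We use only the first-order optimality condition of IDS. The condition itself is known: as we recall it, the proof of [5, Lemma 21] derives it and discards its information term. Our observation is that this term makes the mixture, the threshold and the comparison lemma unnecessary.

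**Other related literature.** The linear bound $d/2$ is from [3], and we prove it by the decoupling argument of Zhang [9]. Bounds through the slopes of a link, and hard instances for flat links, are known for bandits [10, 11]. Measuring information about the whole parameter is also standard [2, 12]. The clique cover bound is due to Tossou et al. [7]; see also [8]. Our graph inequality is the full-information argument of [3], applied to one neighborhood. Hao et al. [6] obtain both graph rates for contextual bandits.

**Main contributions.** The two short lemmas of Section 3 reduce each model to Pinsker's inequality and Cauchy–Schwarz, plus one projection identity for matrices. No result of [1] is used. We necessarily fall short of the printed theorems, since Proposition 1 refutes them. We prove the following.

- **Linear model.** The statement of [1] holds exactly. For nonlinear links we add a hypothesis and obtain a sharp dependence on the slopes.
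- **Graph model.** Both rates hold for the algorithm of [1], once the omitted entropy factor is restored. The exponent of the graph parameter in the $T^{2/3}$ term improves from $2/3$ to $1/3$.
- **Low-rank model.** The rate holds with an extra dimension factor, which is necessary up to a logarithm.

The low-rank result, and one of the two results for nonlinear links, concern IDS with information measured about the parameter.

## 2 Formulation

**Notations.** The history before step $t$ is $\mathcal F_t$. A subscript $t$ on $\mathbb E$, $\mathbb P$, $\operatorname{Var}$ or the mutual information $I$ means conditioning on $\mathcal F_t$. For a function $u$ and a distribution $\pi$, write $u(\pi)=\sum_x\pi(x)u(x)$. Logarithms are natural, and $\lesssim$ hides universal constants, as in [1].

**Adaptive sampling for discovery.** There is a set $S^n$ of $n$ points, whose feature vectors may repeat. A parameter $\theta$ is drawn from a known prior. At step $t\le T$, the learner picks $X_t$ from the set $S_t^n$ of points not yet picked. Picking $x$ returns an observation $O_t(x)$, drawn afresh given $\theta$. It contains a label in $[0,1]$ with mean $f_\theta(x)$.

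Let $X_1^*,X_2^*,\dots$ list the points by decreasing $f_\theta$, with ties broken in a fixed order. The Bayesian regret is
$$\mathcal{BR}(T)=\mathbb E\sum_{t=1}^T\big(f_\theta(X_t^*)-f_\theta(X_t)\big).$$

**The printed bounds.** With the model parameters defined in Section 4, Theorems 1–3 of [1] bound $\mathcal{BR}(T)$ by universal multiples of
$$\sqrt{d\,H(X_1^*,\dots,X_T^*)L_\mu T},\qquad \big(B(B^2+1)r^3\gamma^2H(M)T^2\big)^{1/3},$$
$$\min\big\{(B\,\mathcal C_T(G)T)^{2/3},\ (\chi(G)T)^{1/2}\big\},$$
respectively.

**Proposition 1 (Lower bounds).** *For each $T\ge2$, there are instances of each of the following kinds on which every algorithm has $\mathcal{BR}(T)\ge T/8$:*

*(a) a generalized linear model with unit vectors, $L_\mu=1$, $d=O(\log T)$ and $H(\theta)=\log 2T$;*

*(b) a rank-one matrix with $m=2T$, $\gamma=4$, $B\le4$ and $H(M)=\log 2T$;*

*(c) a complete graph with binary labels.*

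On these instances the printed bounds are $O(\sqrt T\log T)$, $O((T^2\log T)^{1/3})$ and $O(\sqrt T)$. All three are therefore false.

## 3 Information-directed Sampling and Generic Regret Bound

Let $Z=(X_1^*,\dots,X_T^*)$. Let $Z_t$ be the ordered list of the best $T-t+1$ points of $S_t^n$, and let $A_t$ be the best of them. The instant regret and information gain are
$$\Delta_t(x)=\mathbb E_t[f_\theta(A_t)-f_\theta(x)],\qquad g_t(x)=I_t(Z_t;O_t(x)).$$
For $\lambda>1$, IDS draws $X_t$ from a distribution $\pi_t$ on $S_t^n$ that minimizes
$$\Psi_{t,\lambda}(\pi)=\Delta_t(\pi)^\lambda/g_t(\pi).$$
The ratio is $0$ if its numerator vanishes, and $\infty$ if only its denominator does. This is the algorithm of [1]. We call the variant with $Z=Z_t=\theta$ **$\theta$-IDS**. This section applies to both.

Write $H=H(Z)$ for the Shannon entropy. In all our upper bounds it may be replaced by $I(Z;\mathcal F_{T+1})$, which matters when $\theta$ is continuous.

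**Lemma 1.** *Let $k\ge1$ and $\Psi\ge0$ be constants. If $\Delta_t(\pi_t)\le(\Psi g_t(\pi_t))^{1/k}+\varepsilon_t$ at every step, then*
$$\mathcal{BR}(T)\le(\Psi HT^{k-1})^{1/k}+\sum_t\mathbb E\varepsilon_t .$$

With $\varepsilon_t=0$, this is the generic bound of [1]. The next lemma contains the simplification.

**Lemma 2.** *If $\Delta_t(x)\le B$ for all $x\in S_t^n$, then*
$$\Delta_t(\pi_t)\le\frac{\lambda}{\lambda-1}\min_x\Delta_t(x),\qquad \Delta_t(\pi_t)\max_xg_t(x)\le\lambda B\,g_t(\pi_t).$$

For $\lambda=2$, the first inequality is the almost-greedy property of [4]. The second says that IDS collects a share of the largest available information at least proportional to its regret. Earlier proofs construct a mixture to obtain this effect.

**Two standard facts.** Let $p$ be the posterior law of $A_t$, that is, the Thompson sampling policy. Put $\delta_a=\mathbb E_t[f_\theta(a)\mid A_t=a]-\mathbb E_tf_\theta(a)$, with $\delta_a=0$ if $p_a=0$. Then
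$$\min_x\Delta_t(x)\le\Delta_t(p)=\sum_ap_a\delta_a. \tag{1}$$

Pinsker's inequality states that $\mathrm{KL}(P\|Q)\ge2(\mathbb E_PY-\mathbb E_QY)^2$ for any function $Y$ with values in an interval of length one. Since $I(V;O)=\mathbb E\,\mathrm{KL}(P_{O\mid V}\|P_O)$, every such function $Y$ of $O_t(x)$ satisfies
$$g_t(x)\ge2\operatorname{Var}_t\big(\mathbb E_t[Y\mid Z_t]\big). \tag{2}$$

## 4 Bounding Information Ratio under Structural Assumptions

### 4.1 Generalized linear model

Here $f_\theta(x)=\mu(\theta^\top x)$ with $x,\theta\in\mathbb R^d$. The only assumption on the link in [1] is $\mu'\le L_\mu$. By Proposition 1(a), more is needed.

**Assumption 1.** On an interval containing all values $\theta^\top x$, the link is strictly increasing and $\mu'\le L_\mu$. For some $\ell>0$, one of the following holds.

(a) Some function $\tau$ of the label, with values in an interval of length $1/\ell$, has conditional mean $\theta^\top x$.

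(b) We have $\mu'\ge\ell$, and the algorithm is $\theta$-IDS.

Condition (a), with $\ell=1$, is what the proof in [1] requires of its transformed label. It does not follow from the hypotheses stated there.

**Theorem 1.** *Under Assumption 1, with $\lambda=2$,*
$$\Psi_{t,2}(\pi_t)\le\frac{L_\mu^2d}{2\ell^2},\qquad \mathcal{BR}(T)\le\frac{L_\mu}{\ell}\sqrt{dHT/2}.$$

For the linear model, take $\tau(y)=y$ and $L_\mu=\ell=1$. This recovers the statement of [1] exactly. The printed bound also follows whenever (a) holds with $L_\mu\le\ell^2$. In case (b), both the squared slope ratio and the change of target are needed for the ratio bound.

**Proposition 2.** *There are instances with $T=1$ and Bernoulli labels as follows.*

*(a) For any $\kappa\ge1$ and all large $d$, the link has slope ratio $\kappa+1$ and $\min_\pi\Psi_{1,2}(\pi)\gtrsim\kappa^2d$ for either target.*

*(b) For one fixed link with $1/32\le\mu'\le1/2$ and arbitrarily large $d$, the list target has $\min_\pi\Psi_{1,2}(\pi)\gtrsim d^2$.*

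### 4.2 Low-rank matrix

The points are the positions in an $m\times m$ matrix $\theta=M$ of rank $r$. Its entries are the mean labels and lie in $[0,B]$. In [1], $B=\gamma r^{3/2}\|M\|_{\rm op}/m$, where $\gamma$ is the incoherence parameter. Let $P_U$ and $P_V$ be the orthogonal projections onto the column and row spaces of $M$.

**Assumption 2 (Incoherence).** Almost surely, $\|P_Ue_i\|^2\le\nu$ and $\|P_Ve_i\|^2\le\nu$ for all $i$.

The standard choice, used in Remark 1 of [1], is $\nu=\gamma r/m$. The assumption as typeset there reads $\nu=\sqrt{\gamma r/m}$. Proposition 1(b) and the next theorem cover both readings.

**Theorem 2.** *Under Assumption 2, $\theta$-IDS with $\lambda=3$ satisfies*
$$\mathcal{BR}(T)\le6\big(B\nu m^2H(M)T^2\big)^{1/3}.$$

For $\nu=\gamma r/m$, this is $6(B\gamma r\,m\,H(M)T^2)^{1/3}$. By Proposition 1(b), the factor $m$ cannot be replaced by $o(m/\log m)$ for any algorithm.

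### 4.3 Graph

The points are the nodes of an undirected graph $G$. Picking $x$ reveals a label for every node in its closed neighborhood $N[x]$. These labels may be dependent.

Let $\chi(G)$ be the least number of cliques that partition $G$. Let $\mathcal C_T(G)$ be the maximum, over induced subgraphs on $n-T$ nodes, of the size of a smallest maximal independent set. We read the standing condition $T\ll n$ of [1] as $T\le n/2$.

**Theorem 3.** *If all labels lie in $[0,B]$, then IDS with $\lambda=2$ satisfies*
$$\mathcal{BR}(T)\le B\min\Big\{2\big(\mathcal C_T(G)HT^2\big)^{1/3},\ \big(\chi(G)HT/2\big)^{1/2}\Big\}.$$

We may take $B\le1$, and $\mathcal C_T(G)\ge1$. So, apart from $H$, this is at least as strong as the printed bound. The argument in [1] also produces $H$, through its Lemma 1, and Proposition 1(c) shows that the factor cannot simply be dropped.

### 4.4 A generic result for models with structural information

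**Proposition 3.** *Suppose that at every step $\Delta_t\le B$ and some policy $q$ has $g_t(q)\ge\phi\,\Delta_t(p)^2$, where $\phi>0$. Put $c_\lambda=\lambda^3/(\lambda-1)^2$. Then IDS with any $\lambda>1$ satisfies*
$$\Psi_{t,3}(\pi_t)\le c_\lambda B/\phi,\qquad \mathcal{BR}(T)\le(c_\lambda BHT^2/\phi)^{1/3}.$$

The hypothesis is that of Proposition 2 in [1]. The ratio constant printed there is $2$, but optimizing the mixture in that proof gives $27/4=c_3$. Removing the mixture therefore loses nothing.

## 5 Discussion

The optimality condition of IDS controls both its greed and its exploration. A $T^{2/3}$ bound then needs only a comparison between the smallest instant regret and the largest information gain.

Two limitations remain. Theorem 2 is informative only when $\nu m^2H(M)\ll B^2T$, so it does not recover the regime claimed in [1] for matrices with Gaussian factors. We also have no useful low-rank bound for the list target.

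## A Proof of Proposition 1

In each instance, the points form $N$ groups of size at least $T$, and a uniformly random group $J$ is the best. Hiding the reward behind a flat link, as in (a), is a known device; see [10] and the discussion in [12].

In (a) and (b), take $N=2T$ and noiseless labels, equal to $b+\eta$ on group $J$ and to $b$ elsewhere. Fix the algorithm's internal randomness. Until it meets group $J$, it follows one fixed sequence, which visits at most $T$ groups. It therefore misses $J$ entirely with probability at least $1/2$. Hence $\mathcal{BR}(T)\ge\eta T/2$.

**(a)** Let $d=\lceil16\log N\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}\le N^{-2}$. A union bound gives unit vectors $v_1,\dots,v_N$ with pairwise inner products at most $1/2$.

Let group $j$ consist of $T$ copies of $v_j$. Set $\theta=v_J$ and $\mu(z)=(z-\frac12)_+^2$ for $z\le1$, continued linearly. Then $0\le\mu'\le1$, $b=0$ and $\eta=1/4$.

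**(b)** Let $m=N$ and $M=\frac12(\mathbf 1+e_J)\mathbf 1^\top$, with the rows as groups. Then $b=\eta=1/2$. Also $\|P_Ue_i\|^2\le4/m\le\sqrt{4/m}$, $\|P_Ve_i\|^2=1/m$ and $\|M\|_{\rm op}\le m$. So $\gamma=4$ is admissible and $B\le4$.

**(c)** Take the complete graph on $N=2^{T^2+1}$ groups of $T$ nodes. Labels equal $1$ in group $J$ and are independent fair bits elsewhere.

Let $Q$ be the law under which all labels in all $T$ steps are fair bits. The law given $J=j$ is $Q$ conditioned on an event of probability $2^{-T^2}$. Hence
$$\mathbb P(X_t\in\text{group }J)\le\frac{2^{T^2}}N\sum_jQ(X_t\in\text{group }j)=\frac12 .$$
Each miss costs $1/2$, so $\mathcal{BR}(T)\ge T/4$. ∎

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Only $t-1$ points have been removed before step $t$. Thus $f_\theta(A_t)\ge f_\theta(X_t^*)$, and $Z_t$ is a function of $Z$ and $\mathcal F_t$. The first fact gives $\mathcal{BR}(T)\le\mathbb E\sum_t\Delta_t(\pi_t)$.

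Given $\mathcal F_t$, the choice $X_t$ is independent of $\theta$. The second fact, data processing and the chain rule therefore give
$$\mathbb E\sum_tg_t(\pi_t)\le\sum_tI\big(Z;X_t,O_t(X_t)\mid\mathcal F_t\big)=I(Z;\mathcal F_{T+1})\le H. \tag{3}$$
By Jensen's inequality, $\mathbb E\sum_t(\Psi g_t(\pi_t))^{1/k}\le T(\Psi H/T)^{1/k}$. ∎

From now on we drop $t$ from $\Delta_t$, $g_t$, $\pi_t$ and $A_t$ when the step is fixed. We write $\bar g=\max_{x\in S_t^n}g(x)$.

**Proof of Lemma 2.** If $\min_x\Delta(x)=0$, then $\Delta(\pi)=0$ and both claims hold. Otherwise, (1) gives some $\delta_a\ne0$, so $g(a)>0$. The minimum ratio is then finite and attained, and $\Delta(\pi),g(\pi)>0$.

Move from $\pi$ toward the point mass at $x$. The derivative of $\lambda\log\Delta-\log g$ in this direction is nonnegative, which says
$$(\lambda-1)+\frac{g(x)}{g(\pi)}\le\lambda\,\frac{\Delta(x)}{\Delta(\pi)}.$$
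Both terms on the left are nonnegative. Keeping the first gives the first claim. Keeping the second and using $\Delta(x)\le B$ gives the second. ∎

## C Generalized Linear Model

**Proof of Theorem 1.** In both cases the values $\theta^\top x$ are bounded, so
$$h(x)=\mathbb E_t[\theta^\top x\mid Z_t]-\mathbb E_t[\theta^\top x]$$
defines a random linear function on $S_t^n$. We have
$$g(x)\ge2\ell^2\,\mathbb E_th(x)^2 .$$
In case (a), this is (2) applied to $\ell\tau$. In case (b), apply (2) to the label and use $\operatorname{Var}\mu(W)\ge\ell^2\operatorname{Var}W$. The latter holds because a variance is half the mean squared difference of two independent copies.

Let $A'\sim p$ be independent of $\theta$ given $\mathcal F_t$. Since $\theta^\top A\ge\theta^\top A'$ and $Z_t$ determines $A$,
$$\Delta(p)\le L_\mu\,\mathbb E_t[\theta^\top A-\theta^\top A']=L_\mu\,\mathbb E_th(A).$$
Take an orthonormal basis $\varphi_1,\dots,\varphi_k$ of the linear functions in $L^2(p)$, so $k\le d$. Write $h=\sum_ic_i\varphi_i$ on the support of $p$. By Cauchy–Schwarz,
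$$(\mathbb E_th(A))^2\le\mathbb E_t\sum_i\varphi_i(A)^2\cdot\mathbb E_t\sum_ic_i^2=k\sum_xp_x\,\mathbb E_th(x)^2\le\frac{d\,g(p)}{2\ell^2}.$$
Thus $\Psi_{t,2}(\pi)\le\Psi_{t,2}(p)\le L_\mu^2d/(2\ell^2)$. Apply Lemma 1. ∎

**Proof of Proposition 2.** For a binary label $Y$,
$$I(Z;Y)\le\mathbb E\,\mathrm{KL}\big(P_{Y\mid Z}\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\,\mathbb E\big(\mathbb E[Y\mid Z]-\tfrac12\big)^2. \tag{4}$$

**(a)** Let $\theta$ be uniform on $S^n=\{\pm d^{-1/2}\}^d$. On $[-1,1]$, set
$$\mu(z)=\tfrac12+\tfrac18\big(z/\kappa+(z-\tfrac12)_+^2\big).$$
Its largest and smallest slopes have ratio $\kappa+1$. For each $x$, the variable $\theta^\top x$ has mean $0$ and variance $1/d$, and it exceeds $1/2$ with probability at most $e^{-d/8}$. Hence $\Delta(x)\ge(1-e^{-d/8})/32$, while (4) gives $g(x)\le1/(\kappa^2d)+e^{-d/8}$. The claim follows for large $d$.

**(b)** For $q\ge2$, take the $q^2$ points $(e_i,e_j,e_{i+j})\in\mathbb R^{3q}$ with $i,j\in\mathbb Z_q$. Distinct points agree in at most one of the three blocks. Draw a point $A$ uniformly. Form $\theta$ by multiplying a uniformly chosen block of $A$ by $-1$ and the other two by $2$.

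Choose a smooth link with slopes in $[1/32,1/2]$ and
$$\mu(-1)=\tfrac14,\qquad\mu(0)=\tfrac12,\qquad\mu(2)=\tfrac58,\qquad\mu(3)=\tfrac{11}{16}.$$
We have $\theta^\top A=3$. Given $A$ and $x\ne A$, either $\theta^\top x=0$ surely, or it equals $2$ and $-1$ with probabilities $2/3$ and $1/3$. So $A$ is the best point, and every other label has mean $1/2$ given $A$.

Therefore $\Delta(x)=\frac3{16}(1-q^{-2})$ for all $x$, and (4) with $Z=A$ gives $g(x)\le q^{-2}=9/d^2$. ∎

## D Low-rank Matrix

**Proof of Theorem 2.** Let $M'$ be an independent posterior draw, with row projection $P_{V'}$, and put $D=M-M'$. Since $(I-P_U)D(I-P_{V'})=0$,
$$D=P_UD+(I-P_U)DP_{V'} .$$
This is the tangent-space decomposition familiar from matrix completion [13]. By Assumption 2, every entry of $D$ has absolute value at most $2\sqrt\nu\,\|D\|_F$.

Put $v_t(x)=\operatorname{Var}_t(M_x)$, and let $W_t=\sum_{s<t}v_t(X_s)$ be the contribution of the removed entries. By (2), each remaining entry has $v_t(x)\le g(x)/2$. Hence
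$$\Delta(p)^2=(\mathbb E_tD_A)^2\le4\nu\,\mathbb E_t\|D\|_F^2=8\nu\sum_{x\in S^n}v_t(x)\le4\nu m^2\bar g+8\nu W_t .$$

Set $\varepsilon_t=\sqrt{18\nu W_t}$ and $u=(\Delta(\pi)-\varepsilon_t)_+$. The first part of Lemma 2 gives $u\le3\sqrt{\nu m^2\bar g}$. The second part then gives
$$u^3\le9\nu m^2\bar g\,\Delta(\pi)\le27B\nu m^2g(\pi).$$

Further observations cannot increase the mean squared error of a posterior mean. So for $s<t$,
$$\mathbb Ev_t(X_s)\le\mathbb Ev_s(X_s)\le\tfrac12\mathbb Eg_s(\pi_s).$$
By (3), $\mathbb EW_t\le H/2$, and thus $\mathbb E\varepsilon_t\le3\sqrt{\nu H}$. Lemma 1 yields
$$\mathcal{BR}(T)\le3R+3T\sqrt{\nu H},\qquad R=(B\nu m^2HT^2)^{1/3}.$$

Since $T\le m^2$, we have $R\ge T(B\nu H)^{1/3}$. If $\nu H\le B^2$, then $T\sqrt{\nu H}\le R$, and the theorem follows. Otherwise, $\mathcal{BR}(T)\le BT\le R$. ∎

## E Graph

**Proof of Theorem 3.** Rescaling the labels does not change IDS, so assume $B=1$. Put $w_a=p_a\delta_a^2$. For a set $K$ of nodes, write $w(K)$ and $p(K)$ for the sums over $K$. By data processing,
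$$g(x)\ge\sum_ap_a\,\mathrm{KL}\big(\mathbb P_t(O_t(x)\in\cdot\mid A=a)\,\big\|\,\mathbb P_t(O_t(x)\in\cdot)\big)\ge2w(N[x]). \tag{5}$$
The last step applies Pinsker's inequality, in the term $a\in N[x]$, to the label of $a$.

*The square-root term.* Partition $G$ into $\chi(G)$ cliques $K$. Each $x\in K$ has $K\subseteq N[x]$. By (1), Cauchy–Schwarz twice, and (5),
$$\Delta(p)^2\le\Big(\sum_K\sqrt{p(K)w(K)}\Big)^2\le\chi(G)\sum_Kp(K)w(K)\le\tfrac12\chi(G)\,g(p).$$
So $\Psi_{t,2}(\pi)\le\chi(G)/2$.

*The cube-root term.* Since $T\le n/2$, the set $S_t^n$ is a union of two sets of size $n-T$. Take a smallest maximal independent set in each, and let $D\subseteq S_t^n$ be their union. Then $|D|\le2\mathcal C_T(G)$. By maximality, the neighborhoods $N[x]$ with $x\in D$ cover $S_t^n$. Thus (1) and (5) give
$$\Delta(p)^2\le\sum_aw_a\le\tfrac12\sum_{x\in D}g(x)\le\mathcal C_T(G)\,\bar g .$$
The two parts of Lemma 2 now give
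$$\Delta(\pi)^3\le4\Delta(p)^2\Delta(\pi)\le4\mathcal C_T(G)\,\bar g\,\Delta(\pi)\le8\mathcal C_T(G)\,g(\pi).$$
Apply Lemma 1 with $k=2$ and with $k=3$. ∎

## F Generic Result

**Proof of Proposition 3.** The hypothesis gives $\Delta(p)^2\le\bar g/\phi$. By the two parts of Lemma 2,
$$\Delta(\pi)^3\le\Big(\frac{\lambda}{\lambda-1}\Big)^2\,\frac{\bar g\,\Delta(\pi)}{\phi}\le\frac{c_\lambda B}{\phi}\,g(\pi).$$
Apply Lemma 1 with $k=3$. ∎
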